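# Distribution-free accuracy and asymptotic minimaxity of cross-validation for discrete kernel estimators

Claude

*Autonomous unpublished manuscript*

*Précision uniforme et optimalité minimax asymptotique de la validation croisée pour les estimateurs à noyau discret*

**Abstract.** We study least-squares cross-validation for a probability mass function (p.m.f.) on a countably infinite set. The discrete associated kernel has one bandwidth $h$ and satisfies uniform regularity conditions, as the triangular kernels do. The mean and variance of the criterion are computed exactly. Over all p.m.f.'s with largest mass at most $\gamma<1$, and when $nh^2\to\infty$, we find the order of the worst relative error of the recentred criterion as an estimator of the mean integrated squared error. No estimator does asymptotically better, even by a constant factor. The cross-validated bandwidth has the same property, under truncated relative squared error, over those of these p.m.f.'s whose optimal bandwidth is below a small constant. On $\mathbb Z$, its worst relative error is of order $n^{-1/10}$ for symmetric triangular kernels and $n^{-1/6}$ for asymmetric ones.

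**Résumé.** Pour des noyaux associés discrets uniformément réguliers, nous calculons exactement la moyenne et la variance du critère de validation croisée. Sur les lois dont les masses ne dépassent pas $\gamma<1$, et lorsque $nh^2\to\infty$, le critère recentré est un estimateur asymptotiquement minimax du risque quadratique intégré, constante comprise. Il en va de même de la fenêtre sélectionnée, pour l'erreur relative quadratique tronquée, lorsque la fenêtre optimale est inférieure à une petite constante.

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ with p.m.f. $f$ on a countably infinite set $\mathcal S$. Given p.m.f.'s $K_{x,h}$ on $\mathcal S$, indexed by a target $x$ and a bandwidth $h$, put

$$\widetilde f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad \mathrm{ISE}(h)=\sum_x\{\widetilde f_{n,h}(x)-f(x)\}^2,\qquad \mathrm{MISE}(h)=\mathbb E\,\mathrm{ISE}(h).\tag{1}$$

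Such estimators go back to Aitchison and Aitken [1]; versions for counts are developed in [12–14]. The criterion of Rudemo [18] and Bowman [3] is

$$\mathrm{CV}(h)=\sum_x\widetilde f_{n,h}(x)^2-\frac2{n(n-1)}\sum_{i\ne j}K_{X_i,h}(X_j).\tag{2}$$

We write $h_{\rm cv}$ and $h_{\rm opt}$ for minimizers of CV and MISE over $[0,\infty]$.

Senga Kiessé [19, Theorem 3.1] expanded the mean and variance of (2) for fixed $f$ and $h\to0$. Ouyang, Li and Racine [17] studied $h_{\rm cv}$ for a fixed distribution on finitely many cells. Hall and Titterington [9] treated sparse tables generated by a smooth density. The general oracle inequalities of Lerasle, Magalhães and Reynaud-Bouret [15] have a remainder of order at least $1/n$, which here is the order of the optimal risk itself. For densities in smoothness classes, lower bounds on bandwidth selection are due to Hall and Marron [8], where the exponent $1/10$ appears, and the best constant in the root-$n$ case to Fan and Marron [6]. We know of no uniform rate or minimax result for (2) without restrictions on the shape and support of $f$.

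This note gives such results on the class

$$\mathcal P=\{f\text{ p.m.f. on }\mathcal S:\ \|f\|_\infty\le\gamma\},\qquad 0<\gamma<1\text{ fixed},$$

under hypotheses H3–H5 below, which strengthen those of [19] on the kernel. Theorem 3.2 replaces the expansions of [19] by identities. For $nh^2\to\infty$, it also gives the order of the worst relative error of the recentred criterion and proves that this error is asymptotically minimax, constant included. Theorem 3.6 does the same for $h_{\rm cv}$ when $h_{\rm opt}$ is below a small constant, and gives an oracle inequality on all of $\mathcal P$. The rates are governed by one function attached to the kernel, computed for triangular kernels in Section 4.

## 2. Discrete associated kernels

We regard $K_h=(K_{x,h}(y))_{x,y}$ as a matrix. The symbol $\|\cdot\|$ denotes the norm of $\ell^2(\mathcal S)$ or the operator norm, and $(e_x)$ is the canonical basis. Primes and superscripts $(j)$ denote derivatives in $h$, and $\bar h=\min(h,1)$. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, may depend on the kernel and on parameters declared fixed, but never on $n$, $h$ or $f$.

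The labels of our hypotheses continue those of [19].

**H3.** The map $h\mapsto K_h$ is $C^3$ from $[0,\infty)$ to the bounded operators on $\ell^2(\mathcal S)$, and $K_0=I$. With $L=K_0'$ and $A(x)=-L(x,x)$, one has $A(x)\ge c$ and $K_{x,h}(x)\ge c$ for all $x,h$.

**H4.** With $D_h=K_h-I$, for all $u\in\ell^2(\mathcal S)$, $h\geq0$ and $j=1,2,3$,
$$\|D_hu\|\ge c\bar h\|Lu\|,\qquad \|K_h^{(j)}u\|\le C(1+h)^{-2}\|Lu\|.$$

**H5.** The following function tends to $0$ as $t\to\infty$:
$$\rho(t)=\sup\Big\{\|g\|_\infty:\ g\ge0,\ \sum_xg(x)\le1,\ t\|Lg\|^2\le1\Big\}.\tag{3}$$

Hypothesis H3 gives $K_{x,h}(x)=1-hA(x)+O(h^2)$ uniformly in $x$, which is a uniform form of H1′ in [19]. By H4, $K_h$ has a norm limit $K_\infty$. Bounds on $\rho$ are inequalities of the type introduced by Nash [16]. Set

$$\rho_n=\rho(n),\qquad \lambda_t(f)=1+t\|Lf\|^2,\qquad B_h=D_h^\top D_h .$$

Call a symmetric operator $B$ *regular* if $\langle u,Bu\rangle\ge c\|Lu\|^2$ and $\|Bu\|\le C\|Lu\|$ for all $u$, with fixed constants.

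**Proposition 2.1.** *Assume H3 and H4. For every p.m.f. $f$,*
$$\|f\|_\infty\le\rho(t)\lambda_t(f)^{1/2}\quad(t\ge0),\qquad \rho(t)\ge ct^{-1/2}\quad(t\ge1).\tag{4}$$
*Moreover, $\|D_hu\|\le C\bar h\|Lu\|$ and, for $j=1,2,3$,*
$$\|B_h^{(j)}u\|\le\frac{C\|Lu\|}{(1+h)^2},\qquad|\langle u,B_h^{(j)}u\rangle|\le C\|Lu\|^2,\qquad\|(K_h^\top K_h)^{(j)}\|\le\frac C{(1+h)^2}.\tag{5}$$
*For some $h_1\in(0,1)$, the operators $B_h/\bar h^2$, $0<h\le\infty$, and $B_h'/h$, $0<h\le h_1$, are regular with common constants.*

**Proof.** For (4), insert $g=f/\lambda_t(f)^{1/2}$ and $g=ct^{-1/2}e_x$ in (3). Integrating H4 bounds $D_h$, which gives the regularity of $B_h/\bar h^2$. Leibniz's rule gives (5). The last assertion follows from $B_0'=0$, $B_0''=2L^\top L$ and Taylor's formula. □

**Example** (triangular kernels [13,14]). On $\mathbb Z$, fix arms $0\le a_1\le a_2$ with $a_2\ge1$. Let $K_{x,h}(x+j)=k_h(j)$ be proportional to the weights

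$$1\ \ (j=0),\qquad 1-\Big(\frac j{a_2+1}\Big)^h\ \ (1\le j\le a_2),\qquad 1-\Big(\frac{|j|}{a_1+1}\Big)^h\ \ (-a_1\le j\le-1).$$

Then $k_h(0)\ge c$, $k_h(j)\asymp\bar h$ for the other $j$ in the support, and the first three derivatives of $k_h(j)$ are $O(e^{-ch})$. Thus H3 holds. The Fourier multiplier of $D_h$ is

$$d_h(\omega)=\sum_jk_h(j)(e^{ij\omega}-1),\qquad|\omega|\le\pi,$$

and $-\mathrm{Re}\,d_h\ge c\bar h\omega^2$.

If $a_1=a_2$, symmetry gives $|d_h^{(j)}|\le Ce^{-ch}\omega^2$.

If $a_1<a_2$, then $k_h(j)\ge k_h(-j)$ for $j\ge1$, so the mean $\mu_h$ of $k_h$ is at least $a_2k_h(a_2)\ge c\bar h$. Since $\mathrm{Im}\,d_h=\mu_h\omega+O(\bar h|\omega|^3)$, we get $|d_h|\ge c\bar h|\omega|$. Also $|d_h^{(j)}|\le Ce^{-ch}|\omega|$.

Hence H4 holds, and
$$|d_0'(\omega)|\asymp|\omega|^\alpha,\tag{6}$$
with $\alpha=2$ in the symmetric case and $\alpha=1$ otherwise. The symmetric argument applies unchanged to products of symmetric triangular kernels on $\mathbb Z^d$ with a common $h$. Proposition 4.1 verifies H5.

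Translation invariance is not required. If $P$ is a Markov matrix with zero diagonal and bounded column sums, then $K_h=I+\frac12(1-e^{-h})(P-I)$ satisfies H3 and H4. Kernels with two freely varying bandwidths are not treated here.

## 3. Nonparametric kernel estimator

Throughout this section H3–H5 hold, and inequalities are asserted for $n$ larger than a constant. We write $\lambda=\lambda_n(f)$, $\xi_i=e_{X_i}-f$ and

$$\Gamma=\Gamma_f=\mathbb E\,\xi_1\xi_1^\top=\mathrm{diag}(f)-ff^\top.$$

Note that $\mathrm{tr}\,\Gamma=1-\|f\|^2$, and that both $\|\Gamma\|$ and $\mathrm{tr}\,\Gamma^2$ are at most $\|f\|_\infty$. For bounded $R$ we have $\mathrm{tr}(R\Gamma_f)=\sum_xf(x)R(x,x)-\langle f,Rf\rangle$, and

$$|\mathrm{tr}(R\Gamma_f)|\le\|R\|,\qquad|\mathrm{tr}\{R(\Gamma_f-\Gamma_g)\}|\le3\|R\|\,\|f-g\|_1.\tag{7}$$

### 3.1. Minimization of MISE

The decomposition into squared bias and variance reads

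$$m(h)=m_f(h):=n\,\mathrm{MISE}(h)=n\langle f,B_hf\rangle+\mathrm{tr}(K_h^\top K_h\Gamma).\tag{8}$$

**Proposition 3.1.** *After reducing $h_1$ if necessary, there are constants $\lambda_0,y_0>0$ such that the following hold for all $f\in\mathcal P$.*

*(a) $m(h)\asymp\lambda_t(f)$, where $t=n\bar h^2$.*

*(b) Let $\lambda\ge\lambda_0$. Let $z$ be $C^2$ on $[0,\infty)$ and continuous at $\infty$, and suppose that for some $y\le y_0$*
$$|z'(0)|\le y,\qquad\sup_{[0,1]}|z''|\le\lambda y,\qquad\sup_{h\ge1}|z(h)-z(1)|\le\lambda y.\tag{9}$$
*Then $(m+z)''\asymp\lambda$ on $[0,h_1]$, and $m+z$ has a unique minimizer on $[0,\infty]$. It lies in $(0,h_1)$ and is of order $1/\lambda$. In particular, $h_{\rm opt}\asymp1/\lambda$.*

*(c) If $h_0\in(0,h_1)$ is small enough and $m$ has a minimizer in $[0,h_0]$, then $\lambda\ge2\lambda_0$.*

**Proof.** (a) The first term of (8) is of order $t\|Lf\|^2$ and the trace is bounded. It remains to show that $m(h)\ge c$. If $\|D_h\|\le1/2$, the trace is at least $(1-\gamma)/4$. Otherwise $\bar h\ge c$, and the trace equals
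$$\sum_xf(x)\|K_he_x\|^2-\|K_hf\|^2\ge c-C\|f\|_\infty.$$
Either this is at least $c/2$, or $\|f\|_\infty$ is bounded below. In the second case (4) and H5 force $n\|Lf\|^2\ge1$, so the first term of (8) is bounded below.

(b) We have $m'(0)=-2a(f)$, where
$$a(f)=\sum_xf(x)A(x)+\langle f,Lf\rangle.\tag{10}$$
The off-diagonal entries of $L$ are nonnegative, so $a(f)\ge\sum_xf(x)A(x)\{1-f(x)\}$ and $a(f)\asymp1$. By (5), (7) and H4,
$$m''(0)=2\lambda+O(1),\qquad|m'''|\le C\lambda,\qquad m(h)-m(0)\ge c\lambda\bar h^2-C\bar h.\tag{11}$$
Condition (9) implies
$$|z(h)-z(0)|\le y(\bar h+2\lambda\bar h^2).\tag{12}$$
Take $h_1,y_0$ small and $\lambda_0$ large. Then $(m+z)''\asymp\lambda$ on $[0,h_1]$ and $-(m+z)'(0)\asymp1$. By (11) and (12), every minimizer satisfies $\bar h\le C/\lambda<h_1$. Strict convexity gives uniqueness, and the mean value theorem gives the order.

(c) Since $m'(0)<0$, the minimizer is a stationary point. Hence $c\le|m'(0)|\le C\lambda h_0$. □

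We fix such an $h_0$ and put
$$\mathcal F_n=\{f\in\mathcal P:\ h_{\rm opt}\le h_0\}.$$
This class contains every $f\in\mathcal P$ for which $n\|Lf\|^2$ exceeds a suitable constant.

### 3.2. Minimization of cross-validation function

Adding an unbiased estimator of $\sum_xf(x)^2$ to (2) does not change its minimizers. We therefore consider

$$\mathrm{CV}^*(h)=\mathrm{CV}(h)+\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1\{X_i=X_j\}.$$

Its worst relative error and the corresponding rate are

$$R_n(h)=\sup_{f\in\mathcal P}\mathbb E\Big\{\frac{\mathrm{CV}^*(h)}{\mathrm{MISE}(h)}-1\Big\}^2,\qquad r_n(h)=\bar h^2\rho(n\bar h^2)+\frac1n .$$

**Theorem 3.2.** *Assume H3–H5.*

*(i) Let $G=nB_h-K_h^\top K_h$, $q(x)=\|K_he_x\|^2$ and $w=q+2Gf$. For every p.m.f. $f$, every $n\ge2$ and every $h$,*
$$\mathbb E\,\mathrm{CV}^*(h)=\mathrm{MISE}(h),\qquad\mathrm{Var}\,\mathrm{CV}^*(h)=\frac{\mathrm{Var}\,w(X_1)}{n^3}+\frac{2\,\mathrm{tr}\{(G\Gamma)^2\}}{n^3(n-1)}.$$
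*The mean of $\mathrm{CV}(h)$ is $\mathrm{MISE}(h)-\|f\|^2$. Its variance is given by the same formula with $G-nI$ in place of $G$, also in $w$.*

*(ii) For all $h$, $R_n(h)\le Cr_n(h)$. Moreover,*
$$\sup_{f\in\mathcal P}\mathbb E\sup_{0\le h\le\infty}\Big\{\frac{\mathrm{CV}^*(h)}{\mathrm{MISE}(h)}-1\Big\}^2\le C\rho_n .$$

*(iii) For every sequence $h=h(n)\in[0,\infty]$, with the infimum taken over all estimators,*
$$\inf_T\sup_{f\in\mathcal P}\mathbb E\Big\{\frac T{\mathrm{MISE}(h)}-1\Big\}^2=R_n(h)+o\{r_n(h)\}.$$
*If $nh^2\to\infty$, then $R_n(h)\asymp r_n(h)$, so the ratio of $R_n(h)$ to the minimax risk tends to $1$.*

Part (i) uses only the boundedness of $K_h$. At $h=0$ it gives $n\,\mathrm{Var}\,\mathrm{CV}(0)\to4\{\sum f^3-(\sum f^2)^2\}$. The leading term printed in [19], with its inner sum read as the modal term, lacks the factor $4$.

The proof needs three lemmas. For bounded $R$, define

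$$U(R)=\frac1{n(n-1)}\sum_{i\ne j}R(X_i,X_j),\qquad W(R)=\frac1n\sum_iR(X_i,X_i)-U(R).$$

Their means are $\langle f,Rf\rangle$ and $\mathrm{tr}(R\Gamma)$. If $p$ is the empirical p.m.f., then $\widetilde f_{n,h}=K_hp$ and $\langle p,Rp\rangle=U(R)+W(R)/n$. Therefore

$$\widehat m(h):=n\,\mathrm{CV}^*(h)=nU(B_h)+W(K_h^\top K_h).\tag{13}$$

For symmetric $R$, Hoeffding's decomposition [11] is the identity

$$U(R)-\langle f,Rf\rangle=\frac2n\sum_i\langle Rf,\xi_i\rangle+\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,R\xi_j\rangle.\tag{14}$$

Its two terms are orthogonal, and the second has variance $2\,\mathrm{tr}\{(R\Gamma)^2\}/\{n(n-1)\}$.

Put $Z=\widehat m-m$, $\kappa=\|f\|_\infty+1/n$ and $\varepsilon^2=\kappa/\lambda+1/n$. By (4),

$$\varepsilon^2\le\rho_n\lambda^{-1/2}+2/n\le C\rho_n.\tag{15}$$

**Lemma 3.3.** *For every p.m.f. $f$, all $k\le n$, $u\in\ell^2(\mathcal S)$ and bounded $R$,*
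$$\Big\|\sum_{i\le k}\langle u,\xi_i\rangle\Big\|_{L^4}\le C\sqrt{n\kappa}\,\|u\|,\qquad\Big\|\sum_{i\ne j}\langle\xi_i,R\xi_j\rangle\Big\|_{L^4}\le Cn\sqrt\kappa\,\|R\|,\tag{16}$$
*and $\|W(R)-\mathbb EW(R)\|_{L^4}\le C\|R\|n^{-1/2}$. For $j=1,2,3$,*
$$\|Z(h)\|_{L^4}\le C(\bar h^2\sqrt{\kappa\lambda}+n^{-1/2}),\qquad\|Z^{(j)}(h)\|_{L^4}\le C(1+h)^{-2}\sqrt{\kappa\lambda}.\tag{17}$$
*Finally, (9) holds with $z=Z$ and a random $y=Y$ such that $\|Y\|_{L^4}\le C\varepsilon$.*

**Proof.** We have $\mathbb E\langle u,\xi_i\rangle^2\le\kappa\|u\|^2$ and $\langle u,\xi_i\rangle^2\le2\|u\|^2$. The fourth moment of the first sum is thus at most $(2n\kappa+3n^2\kappa^2)\|u\|^4$, and $n\kappa\ge1$.

The second sum is a sum of martingale differences $M_j=\sum_{i<j}\langle(R+R^\top)\xi_j,\xi_i\rangle$. Conditionally on $X_j$, the first bound gives $\|M_j\|_{L^4}^2\le Cn\kappa\|R\|^2$. Burkholder's inequality [5], in the form $\|\sum M_j\|_{L^4}^2\le C\sum\|M_j\|_{L^4}^2$, proves (16).

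The bound on $W$ follows from (14), (16) and the boundedness of $R(X_i,X_i)$. If $B$ is symmetric and $\|Bu\|\le\theta\|Lu\|$ for all $u$, then (14) and (16) give
$$\|nU(B)-n\langle f,Bf\rangle\|_{L^4}\le C\theta\sqrt{\kappa\lambda}.$$
With (13) and Proposition 2.1, this proves (17). Now take
$$Y=|Z'(0)|+\frac1\lambda\Big\{|Z''(0)|+\int_0^1|Z'''|+\int_1^\infty|Z'|\Big\}.$$
Since $B_0'=0$, the variable $Z'(0)$ is the centred version of $W(L+L^\top)$. Minkowski's inequality gives $\|Y\|_{L^4}\le C\varepsilon$. □

In the next two lemmas, $B$ is regular and $t\le n$ is large. We set

$$Q(f)=t\langle f,Bf\rangle,\qquad\widehat Q=tU(B),\qquad v=\frac{t\rho(t)}n,\qquad\delta=\rho(t)^{1/10}.$$

By (14),
$$V(f):=\mathrm{Var}\,\widehat Q=\frac{4t^2}n\langle Bf,\Gamma Bf\rangle+\frac{2t^2}{n(n-1)}\mathrm{tr}\{(B\Gamma)^2\}.\tag{18}$$
From $t\le n$ and $t\rho(t)^2\ge c$ we obtain
$$\sqrt v\le\delta^5,\qquad n^{-1/2}\le C\delta^5\sqrt v,\qquad t/n^2\le Cv^2.\tag{19}$$

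**Lemma 3.4.** *(a) Fix $\Lambda$. If $\lambda_t(f),\lambda_t(g)\le\Lambda$ and $\sqrt t\|f-g\|\le s$, then*
$$V(f)\le Cv,\qquad|V(f)-V(g)|\le Csv,\qquad|Q(f)-Q(g)|\le Cs.$$
*(b) Fix a large enough $s$. For large $t$ there is a p.m.f. $f$, independent of $B$, with $cs^2\le\lambda_t(f)\le Cs^2$ and $V(f)\ge v$. Here $c,C$ do not depend on $s$.*

**Proof.** (a) By (4), $\|\Gamma\|$ and $\mathrm{tr}\,\Gamma^2$ are $O\{\rho(t)\}$ at both $f$ and $g$. The vectors $\sqrt tBf$ and $\sqrt tBg$ are bounded and differ by $O(s)$. The Hilbert–Schmidt norm of $\Gamma_f-\Gamma_g$ is at most $3\|f-g\|\le Cs\rho(t)$. Insert these bounds in (18) and in $Q(f)-Q(g)=t\langle f-g,B(f+g)\rangle$.

(b) Take $g$ admissible in (3) and $x$ with $g(x)\ge\rho(t)/2$. Let
$$f=g/2+st^{-1/2}e_x+r,$$
where $r\ge0$ spreads the remaining mass so thinly that $\|r\|\le t^{-1/2}$. Then $\sqrt tLf=sLe_x+O(1)$ in norm, and $\|Le_x\|\asymp1$. This gives the order of $\lambda_t(f)$.

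For large $s$ we have $\sqrt t(Bf)(x)\ge sB(x,x)-C\ge2$. The mean of $\sqrt t(Bf)(X_1)$ is at most $Cs\|f\|$ in absolute value, and this tends to $0$ by (4). Thus the variance of $\sqrt t(Bf)(X_1)$ is at least $f(x)\ge\rho(t)/4$. The first term of (18) is then at least $v$. □

The next lemma supplies the exact constant. Its proof follows the idea of Hodges and Lehmann [10] of turning an information inequality into a differential inequality for the bias. We use second-order scores, as in Bhattacharyya [2], and conclude by a minimum principle. Elliptic operators enter risk comparisons in a related way in Brown [4].

**Lemma 3.5.** *Fix $\Lambda$, and let $f_0$ have finite support $F$ and satisfy $\lambda_t(f_0)\le\Lambda$. Let $N(f_0)$ be the set of p.m.f.'s carried by $F$ such that*
$$\sqrt t\|f-f_0\|\le\delta^2,\qquad\|f-f_0\|_1\le2\delta\sqrt v,\qquad|Q(f)-Q(f_0)|\le\sqrt v/\delta.$$
*Then every estimator $T$ satisfies*
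$$\sup_{f\in N(f_0)}\mathbb E_f\{T-Q(f)\}^2\ge V(f_0)-C\delta v,$$
*where $C$ does not depend on $F$.*

**Proof.** *Step 1: a differential inequality.* Let $\Pi$ be the simplex of p.m.f.'s carried by $F$. The restriction of $B$ to $F\times F$ is nonnegative definite, so it equals a finite sum $\sum_ku_ku_k^\top$. For $\varphi$ smooth near $\Pi$, define

$$\mathcal A\varphi(f)=\frac{2t}n\,d\varphi(f)[\Gamma_fBf]+\frac t{n(n-1)}\sum_kd^2\varphi(f)[\Gamma_fu_k,\Gamma_fu_k].$$

For any $u$, the vector $f+s\Gamma_fu$ has entries $f(x)\{1+s\langle u,e_x-f\rangle\}$. It therefore belongs to $\Pi$ for small $s$ of either sign, even when $f$ is on the boundary. Consequently, $\mathcal A\varphi\ge0$ at every local minimum of $\varphi$ on $\Pi$.

The likelihood ratio of the sample under $f+s\Gamma_fu$, relative to $f$, is $\prod_i(1+s\langle u,\xi_i\rangle)$. Differentiate it once and twice at $s=0$ and compare with (14). For every statistic $S$, the polynomial $\varphi(f)=\mathbb E_fS$ then satisfies
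$$\mathcal A\varphi(f)=\mathbb E_f\big[S\{\widehat Q-Q(f)\}\big].$$
In particular, $\mathcal AQ=V$. Taking $S=T-\widehat Q$, whose mean is the bias $b(f)$ of $T$, gives
$$\mathbb E_f\{T-Q(f)\}^2=V(f)+2\mathcal Ab(f)+\mathbb E_f(T-\widehat Q)^2\ge V(f)+2\mathcal Ab(f).\tag{20}$$

*Step 2: a barrier.* Let $\chi(f)=\sum_{x\in F}\{f(x)-f_0(x)\}^2/\{f(x)+f_0(x)\}$ and
$$\psi(f)=\frac{t\|f-f_0\|^2}{\delta^4}+\frac{\chi(f)}{\delta^2v}+\frac{\delta^2\{Q(f)-Q(f_0)\}^2}v.$$
Since $\|f-f_0\|_1^2\le2\chi(f)$, the compact set $\Omega=\{f\in\Pi:\psi(f)\le1\}$ lies in $N(f_0)$. On $\Omega$, the quantities $\lambda_t(f)$ and $\sqrt t\|Bf\|$ are bounded, while $\|\Gamma\|$ and $\mathrm{tr}\,\Gamma^2$ are $O\{\rho(t)\}$. We apply $\mathcal A$ to the three parts of $\psi$ on $\Omega$. First,
$$\mathcal A\big(t\|f-f_0\|^2\big)=\frac{4t^2}n\langle f-f_0,\Gamma Bf\rangle+\frac{2t^2}{n(n-1)}\mathrm{tr}(\Gamma B\Gamma)\le Cv.$$

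Next, the Hessian of $\chi$ is diagonal, and
$$|\partial_x\chi|\le\frac{3|f(x)-f_0(x)|}{f(x)+f_0(x)},\qquad0\le\partial_x^2\chi\le\frac8{f(x)+f_0(x)}.$$
By the Cauchy–Schwarz inequality and (19),
$$\mathcal A\chi\le\frac{6t}n\sqrt{\chi\,\langle Bf,\Gamma Bf\rangle}+\frac{8t}{n(n-1)}\mathrm{tr}(B\Gamma)\le C\Big(\frac{\delta v}{\sqrt n}+\frac t{n^2}\Big)\le C\delta^5v^{3/2}.$$

Finally,
$$\mathcal A\big(\{Q-Q(f_0)\}^2\big)=2\{Q-Q(f_0)\}V+\frac{8t^3}{n(n-1)}\langle\Gamma Bf,B\Gamma Bf\rangle\le C\Big(\frac{v^{3/2}}\delta+v^2\Big).$$
Since $\sqrt v\le\delta^5$, these three bounds give $\mathcal A\psi\le C\delta\sqrt v$ on $\Omega$.

*Step 3: the minimum principle.* We may assume that the risk of $T$ is at most $V(f_0)$ on $\Omega$. Then $|b|\le\beta:=C\sqrt v$ there. Let $f_*$ minimize $b+3\beta\psi$ on $\Omega$. Comparison with $f_0$ gives $\psi(f_*)\le2/3$, so $f_*$ is a local minimum on $\Pi$. Hence
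$$\mathcal Ab(f_*)\ge-3\beta\,\mathcal A\psi(f_*)\ge-C\delta v.$$
Apply (20) at $f_*$, and then Lemma 3.4(a) with $s=\delta^2$. □

**Proof of Theorem 3.2.** (i) By (13), $\widehat m(h)=n^{-1}\sum_iq(X_i)+U(G)$, and $n\,\mathrm{CV}(h)$ is the same expression with $G-nI$. The formulas follow from (8) and (14).

(ii) Put $t=n\bar h^2$, so that $\bar h^2\lambda\le\lambda_t(f)$. By (17), Proposition 3.1(a) and (4),
$$\frac{\mathbb EZ(h)^2}{m(h)^2}\le C\Big\{\frac{\bar h^2\kappa}{\lambda_t(f)}+\frac1n\Big\}\le C\Big\{\frac{\bar h^2\rho(t)}{\lambda_t(f)^{1/2}}+\frac1n\Big\}.\tag{21}$$
This is the first bound. By (12), $|Z(h)|\le|Z(0)|+3Y\lambda_t(f)$ for all $h$ simultaneously. The second bound now follows from Proposition 3.1(a), Lemma 3.3 and (15).

(iii) The minimax risk is at most $R_n(h)$. For the converse, by passing to subsequences we may assume that $t\to\infty$ or that $t$ is bounded.

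*Suppose that $t\to\infty$.* Take $B=B_h/\bar h^2$. By (19), $r_n(h)\sim v$. Since $\widehat m(h)=\widehat Q+W(K_h^\top K_h)$, the standard deviation of $\widehat m(h)$ is $V(f)^{1/2}+o(\sqrt v)$, uniformly in $f$. Any p.m.f. with bounded $\lambda_t(f)$ lies in $\mathcal P$ for large $t$, by (4). Lemma 3.4(b) therefore gives $R_n(h)\ge cv$.

Choose $f_0$, depending on $n$, that attains $R_n(h)$ up to a factor $1+o(1)$. By (21), $\lambda_t(f_0)$ is bounded. For fixed $n$, all the quantities involved are $\ell^1$-continuous in $f$, so we may take $f_0$ finitely supported. Then $N(f_0)\subset\mathcal P$. On $N(f_0)$, (7) and Lemma 3.4(a) give
$$m_f(h)=Q(f)+\mathrm{tr}(K_h^\top K_h\Gamma_{f_0})+O(\delta\sqrt v)=m_{f_0}(h)\{1+o(1)\}.$$
Apply Lemma 3.5 to $nT-\mathrm{tr}(K_h^\top K_h\Gamma_{f_0})$. The maximal root mean squared error of $nT$ on $N(f_0)$, as an estimator of $m_f(h)$, is at least $V(f_0)^{1/2}-o(\sqrt v)$. Division by $m_{f_0}(h)$ gives the lower bound $R_n(h)^{1/2}-o(\sqrt v)$ for the square root of the minimax risk.

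*Suppose that $t$ is bounded.* Then $r_n(h)\asymp1/n$ and $\|G\|\le C$. The functionals $m_f(h)=\langle f,q\rangle+\langle f,Gf\rangle$ and $\tau(f)=\mathrm{Var}_f\,w(X_1)$ are bounded and $\ell^1$-Lipschitz, uniformly in $n$. By (i), $\mathrm{Var}\,\widehat m(h)=\tau(f)/n+O(n^{-2})$.

Take a finitely supported $f_0\in\mathcal P$ that attains $R_n(h)$ up to $o(1/n)$. Let $g=(1-n^{-1/8})f_0+n^{-1/8}r$, where $r$ is a finitely supported p.m.f. with $\|r\|_\infty\le\gamma/2$. With $w$ computed at $g$, the p.m.f.'s
$$g_s(x)=g(x)\big[1+s\{w(x)-\langle g,w\rangle\}\big],\qquad|s|\le n^{-1/4},$$
belong to $\mathcal P$. Both their Fisher information $I(s)$ and the derivative of $\phi(s)=m_{g_s}(h)$ equal $\tau(f_0)+o(1)$, uniformly in $s$.

For a smooth prior density $\pi$ vanishing at the endpoints, the van Trees inequality [7] bounds the Bayes quadratic risk for $\phi$ below by
$$\frac{(\int\phi'\pi)^2}{n\int I\pi+\int\pi'^2/\pi}.$$
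A rescaled fixed prior has $\int\pi'^2/\pi=O(\sqrt n)$, so this is at least $\{\tau(f_0)-o(1)\}/n$. Since $\phi(s)=m_{f_0}(h)+o(1)$ and $m_{f_0}(h)\ge c$, the proof is complete. □

We turn to the selected bandwidth. A selector may take the value $\infty$, so we use a truncated loss. Define

$$\ell(\widehat h,f)=\min\Big\{1,\Big(\frac{\widehat h}{h_{\rm opt}}-1\Big)^2\Big\},\qquad\sigma_n^2(f)=\frac{\mathrm{Var}\,\mathrm{CV}'(h_{\rm opt})}{\{h_{\rm opt}\,\mathrm{MISE}''(h_{\rm opt})\}^2}.$$

**Theorem 3.6.** *Assume H3–H5, and let $h_{\rm cv}$ be any minimizer of CV on $[0,\infty]$.*

*(i) Uniformly in $f\in\mathcal F_n$, $\mathbb E\,\ell(h_{\rm cv},f)=\sigma_n^2(f)+O(\varepsilon^3)$ and $\sigma_n^2(f)\le C\varepsilon^2$.*

*(ii) With the infimum taken over all bandwidth selectors,*
$$\inf_{\widehat h}\sup_{f\in\mathcal F_n}\mathbb E\,\ell(\widehat h,f)\ \sim\ \sup_{f\in\mathcal F_n}\mathbb E\,\ell(h_{\rm cv},f)\ \sim\ \sup_{f\in\mathcal F_n}\sigma_n^2(f)\ \asymp\ \rho_n .$$

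*(iii) For every $f\in\mathcal P$,*
$$\mathbb E\,\mathrm{ISE}(h_{\rm cv})\le(1+C\rho_n^{1/2})\min_h\mathrm{MISE}(h).$$
*For $f\in\mathcal F_n$, the factor can be replaced by $1+C\rho_n$.*

**Proof.** (i) The argument uses only $f\in\mathcal P$ and $\lambda\ge\lambda_0$. Put
$$\Theta=-\frac{Z'(h_{\rm opt})}{h_{\rm opt}\,m''(h_{\rm opt})}.$$
Then $\mathbb E\Theta^2=\sigma_n^2(f)$, and $|\Theta|\le CY$ by (9) and Proposition 3.1(b).

On the event $\{Y\le y_0\}$, that proposition applies to $\widehat m=m+Z$. For some $h$ between $h_{\rm cv}$ and $h_{\rm opt}$,
$$0=Z'(h_{\rm opt})+\widehat m''(h)(h_{\rm cv}-h_{\rm opt}).$$
Hence $|h_{\rm cv}-h_{\rm opt}|\le CY/\lambda$. By (9) and (11), $\widehat m''(h)=m''(h_{\rm opt})+O(\lambda Y)$, and so
$$h_{\rm cv}/h_{\rm opt}-1=\Theta+O(Y^2).\tag{22}$$
This gives $|\ell(h_{\rm cv},f)-\Theta^2|\le CY^3$ on the event. On its complement the same bound holds, because $1+CY^2\le C'Y^3$ there. Take expectations.

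(ii) *Step 1: the order.* Take $t=n$, so that $v=\rho_n=\delta^{10}$. If $\lambda\ge\lambda_0$ is bounded, then $h_{\rm opt}\asymp1$ and $m''(h_{\rm opt})\asymp1$. Differentiating (13), we get
$$\sigma_n(f)=\frac{V(f)^{1/2}}{m''(h_{\rm opt})}+O(n^{-1/2}),\qquad\text{with }B=B'_{h_{\rm opt}}/h_{\rm opt}.\tag{23}$$
For large $s$, the p.m.f. of Lemma 3.4(b) lies in $\mathcal F_n$, and thus $\sup_{\mathcal F_n}\sigma_n^2\ge c\rho_n$. Together with (i) and (15), this proves all the relations except the minimax lower bound.

Choose $f_0\in\mathcal F_n$ with $\sigma_n(f_0)\sim\sup_{\mathcal F_n}\sigma_n$. By (i) and (15), $\lambda_n(f_0)$ is bounded. It is at least $2\lambda_0$ by Proposition 3.1(c).

*Step 2: stability.* Suppose that $\lambda_n(f)$ and $\lambda_n(g)$ are bounded and at least $\lambda_0$. Suppose also that $\sqrt n\|f-g\|$ and $\|f-g\|_1$ are at most $s\le1$. By (5), (7), (8) and Proposition 3.1(b),
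$$\sup_{[0,1]}|m_f^{(j)}-m_g^{(j)}|\le Cs\quad(j=1,2),\qquad|h_{\rm opt}(f)-h_{\rm opt}(g)|\le Cs.\tag{24}$$
By (17), the standard deviation of $Z'(h)$ is Lipschitz in $h$ with constant $C\rho_n^{1/2}$. For a fixed $h\le h_1$, it equals $hV^{1/2}+O(n^{-1/2})$, with $B=B_h'/h$. Lemma 3.4(a) and (24) then give
$$|\sigma_n(f)-\sigma_n(g)|\le C\sqrt{s\rho_n}+Cn^{-1/2}.\tag{25}$$

*Step 3: moving inside $\mathcal F_n$.* Let $h_*=h_{\rm opt}(f_0)$. As $\mathcal S$ is infinite, there is an $x$ with $|(B_{h_*}'f_0)(x)|\le1/n$. Set
$$f_1=(1-\sqrt{\delta/n})f_0+\sqrt{\delta/n}\,e_x .$$
Since $m_{f_0}'(h_*)=0$, formula (8) yields
$$m_{f_1}'(h_*)=\delta B_{h_*}'(x,x)+O(n^{-1/2})\ge c\delta.$$
By (24), this lower bound persists when $f_1$ is replaced by a finitely supported p.m.f. within $\ell^1$-distance $1/n$. We make this replacement. By (25), $\sigma_n(f_1)\sim\sigma_n(f_0)$.

Let $\eta=h_{\rm opt}(f_1)$ and $\mu=m_{f_1}''(\eta)$, and form $Q$, $V$ and $N(f_1)$ with $B=B_\eta'/\eta$. Every $f\in N(f_1)$ lies in $\mathcal P$, has $\lambda_n(f)\ge\lambda_0$, and satisfies $m_f'(h_*)\ge c\delta-C\delta^2>0$. Thus $h_{\rm opt}(f)<h_*\le h_0$, and $N(f_1)\subset\mathcal F_n$.

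*Step 4: reduction to Lemma 3.5.* For $f\in N(f_1)$, we evaluate $m_f'(\eta)$ in two ways, by (7)–(8) and by the mean value theorem:
$$\eta\{Q(f)-Q(f_1)\}+O(\delta^6)=m_f'(\eta)=\{\eta-h_{\rm opt}(f)\}\{\mu+O(\delta^2)\}.$$
The left side is $O(\delta^4)$ by the definition of $N(f_1)$. Hence $|h_{\rm opt}(f)-\eta|\le C\delta^4$ and
$$Q(f)-Q(f_1)=\mu\{1-h_{\rm opt}(f)/\eta\}+O(\delta^6).$$

Project a given selector $\widehat h$ onto $[\eta-C\delta^4,\eta+C\delta^4]$. On $N(f_1)$, this does not increase the loss and makes the truncation inactive. The estimator $T=Q(f_1)+\mu(1-\widehat h/\eta)$ then satisfies
$$|T-Q(f)|\le\mu\{1+o(1)\}\,\ell(\widehat h,f)^{1/2}+C\delta^6.$$
Lemma 3.5 and (23) give
$$\sup_{f\in N(f_1)}\{\mathbb E\,\ell(\widehat h,f)\}^{1/2}\ge\sigma_n(f_1)-o(\rho_n^{1/2}),$$
uniformly in $\widehat h$. This proves (ii).

(iii) The process $\Psi=n\,\mathrm{ISE}-\widehat m$ is centred. By (13),
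$$\Psi(h)=n\|p-f\|^2+2n\langle p-f,D_hp\rangle-W(I+D_h+D_h^\top).$$
For $j=1,2$, it follows that
$$\Psi^{(j)}(h)=2\sum_i\langle K_h^{(j)}f,\xi_i\rangle+\frac2n\sum_{i,k}\langle\xi_i,K_h^{(j)}\xi_k\rangle-2W(K_h^{(j)}).$$
This variable is centred, and the terms with $i=k$ form an average of independent variables bounded by $C(1+h)^{-2}$. Lemma 3.3 therefore bounds its $L^2$ norm by $C(1+h)^{-2}\sqrt{\kappa\lambda}$.

Put $Y_1=\int_0^\infty(|\Psi'|+|\Psi''|)$, so that $\|Y_1\|_{L^2}\le C\sqrt{\kappa\lambda}$. Since $\Psi'(h)\to0$ at infinity, $Y_1$ bounds both the oscillation and the Lipschitz constant of $\Psi$. From $\widehat m(h_{\rm cv})\le\widehat m(h_{\rm opt})$ we get
$$n\,\mathrm{ISE}(h_{\rm cv})\le n\,\mathrm{ISE}(h_{\rm opt})+Y_1\min(1,|h_{\rm cv}-h_{\rm opt}|).$$

If $\lambda<\lambda_0$, the last term has mean at most $C\sqrt\kappa\le C\rho_n^{1/2}$. If $\lambda\ge\lambda_0$, the proof of (i) bounds the minimum by $C(Y/\lambda+Y^2)$. The mean of the last term is then at most
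$$C\sqrt{\kappa\lambda}\,(\varepsilon/\lambda+\varepsilon^2)\le C\big(\varepsilon^2+\kappa^{3/2}\lambda^{-1/2}+\sqrt{\kappa\lambda}/n\big)\le C\rho_n,$$
by (4), (15), $\kappa\le2$ and $\lambda\le Cn$. Since $m(h_{\rm opt})\ge c$, both assertions follow. □

## 4. Illustrations

We first compute the worst-case rates for the kernels of Section 2, and then compare them with the behaviour at a fixed p.m.f.

### 4.1. Triangular kernels

**Proposition 4.1.** *For the triangular kernels of Section 2, as $t\to\infty$, $\rho(t)$ has the order shown below. In particular, H5 holds. The last column is the order of $\{\sup_{\mathcal F_n}\mathbb E\,\ell(h_{\rm cv},f)\}^{1/2}$.*

| Kernel | $\rho(t)$ | Worst relative error of $h_{\rm cv}$ |
|---|---|---|
| Symmetric, on $\mathbb Z$ | $t^{-1/5}$ | $n^{-1/10}$ |
| Asymmetric, on $\mathbb Z$ | $t^{-1/3}$ | $n^{-1/6}$ |
| Symmetric product, $d=2,3$ | $t^{-d/(d+4)}$ | $n^{-d/(2d+8)}$ |
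| Symmetric product, $d=4$ | $(t^{-1}\log t)^{1/2}$ | $(n^{-1}\log n)^{1/4}$ |
| Symmetric product, $d\ge5$ | $t^{-1/2}$ | $n^{-1/4}$ |

**Proof.** We use Nash's splitting of frequencies [16]. If $g$ is admissible in (3), its Fourier transform is bounded by $1$. Fourier inversion, (6) and the Cauchy–Schwarz inequality give, for $M\ge1$,
$$\|g\|_\infty\le CM^{-d}+Ct^{-1/2}\Big(\int_{\omega\in[-\pi,\pi]^d,\ |\omega|>1/M}|\omega|^{-2\alpha}d\omega\Big)^{1/2}.$$
The upper bounds follow with $M=t^{1/(d+2\alpha)}$ if $d<2\alpha$, and with $M=t$ otherwise.

By (6), $\|Lg\|$ is comparable to the norm of the first difference of $g$ if $\alpha=1$, and to that of its discrete Laplacian if $\alpha=2$. Let $\varphi\ge0$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$.

For $d<2\alpha$, take $g(x)=cM^{-d}\varphi(x/M)$ with $M=t^{1/(d+2\alpha)}$. Then $\|Lg\|^2\le Cc^2M^{-d-2\alpha}$, so $g$ is admissible for small $c$. For $d\ge5$, use (4).

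For $d=4$, take
$$g(x)=c(tJ)^{-1/2}\sum_{j=1}^J\varphi(2^{-j}x),\qquad J=\lfloor(\log_2t)/8\rfloor.$$
The discrete Laplacians of the summands have bounded norms, and their supports have bounded overlap. Hence $\|Lg\|^2\le Cc^2/t$. The mass of $g$ is at most $Cc\,t^{-1/2}16^J\le Cc$. So $g$ is admissible for small $c$, and $g(0)=c(J/t)^{1/2}$.

The last column follows from Theorem 3.6(ii). □

For a symmetric kernel on $\mathbb Z$, with $h\le1$ and $nh^2\to\infty$, Theorem 3.2 gives $R_n(h)\asymp h^{8/5}n^{-1/5}$. For an asymmetric one it gives $R_n(h)\asymp h^{4/3}n^{-1/3}$. Each lower bound above uses p.m.f.'s with a common finite support. By translation, both theorems therefore remain true for these kernels when only count distributions, carried by $\mathbb N\subset\mathbb Z$, are allowed.

### 4.2. A fixed p.m.f.

For a fixed distribution the convergence is faster, as one expects from the finite case studied in [17].

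**Corollary 4.2.** *Assume H3–H5, and let $f$ be a fixed p.m.f. that is not a point mass. With $a(f)$ as in (10),*
$$nh_{\rm opt}\to\frac{a(f)}{\|Lf\|^2},\qquad\sqrt n\Big(\frac{h_{\rm cv}}{h_{\rm opt}}-1\Big)\xrightarrow{d}\mathcal N\big(0,\mathrm{Var}\,\zeta(X_1)\big),$$
*where*
$$\zeta=\frac{A+(L+L^\top)f}{a(f)}-\frac{2L^\top Lf}{\|Lf\|^2}.$$

**Proof.** Take $\gamma=\|f\|_\infty$. By (4) and H5, $Lf\ne0$. Thus $\lambda\sim n\|Lf\|^2$, $\varepsilon\asymp n^{-1/2}$, and $f\in\mathcal F_n$ for large $n$. The equation $m'(h_{\rm opt})=0$ and (11) give the first limit, and also $h_{\rm opt}m''(h_{\rm opt})\to2a(f)$.

By (17), $Z'(h_{\rm opt})=Z'(0)+h_{\rm opt}Z''(0)+O_P(n^{-3/2})$. By (13) and (14),
$$Z'(0)=-\frac2n\sum_i\langle A+(L+L^\top)f,\xi_i\rangle+O_P(n^{-1}),\qquad Z''(0)=4\sum_i\langle L^\top Lf,\xi_i\rangle+O_P(1).$$
Then (22) gives $h_{\rm cv}/h_{\rm opt}-1=n^{-1}\sum_i\langle\zeta,\xi_i\rangle+o_P(n^{-1/2})$. Since $\zeta$ is bounded, the central limit theorem applies. □

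This root-$n$ rate is never uniform. By (4) and Theorem 3.6(ii), for every kernel satisfying H3–H5 and every selector, the worst relative error over $\mathcal F_n$ is at least of order $n^{-1/4}$.
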